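# A Computational Lower Bound on Dimensionality Reduction for $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few features suffice for $k$-means clustering in the framework of Boutsidis, Zouzias, Mahoney and Drineas, which requires only that a good partition of the reduced points be a good partition of the original points. Random projections achieve a $(1+\varepsilon)$-approximation with $O(\log(k/\varepsilon)/\varepsilon^2)$ features. Geometric lower bounds do not apply to this framework, because a method with unlimited time needs only one feature.

We prove a lower bound for all randomized polynomial-time methods, including nonlinear and data-dependent ones. Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $k^{-1/2+\delta}\le\varepsilon\le k^{-\delta}$ for a fixed $\delta>0$. If the reduced points may be clustered by any $(1+\varepsilon/3)$-approximation algorithm, then a $(1+\varepsilon)$-approximation requires $\Omega(\log(k)/\varepsilon^2)$ features for infinitely many $k$. Random projections are therefore optimal up to a constant factor in this range. If the reduced points are clustered exactly, $\Omega(1/\varepsilon^2)$ features are still required.

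## 1 Introduction

A common way to speed up $k$-means clustering is to describe the points by fewer features and to cluster the shorter vectors. Boutsidis, Zouzias, Mahoney and Drineas [3] study this practice in the following framework.

Let the rows $\mathbf p_1,\dots,\mathbf p_m$ of $\mathbf A\in\mathbb R^{m\times n}$ be the data points. A $k$-partition $\mathcal S$ divides them into $k$ nonempty clusters. Its cost is

$$\mathcal F(\mathbf A,\mathcal S)=\sum_{K\in\mathcal S}\sum_{x\in K}\|\mathbf p_x-\boldsymbol\mu_K\|_2^2,$$

where $\boldsymbol\mu_K$ is the centroid of $K$. We write $\mathcal F_{\rm opt}(\mathbf A)$ for the least cost. A dimensionality reduction method outputs a matrix $\mathbf C\in\mathbb R^{m\times r}$. One clusters the rows of $\mathbf C$, exactly or approximately, and evaluates the resulting partition on $\mathbf A$.

The three methods of [3] have approximation ratio $2+\varepsilon$ or $3+\varepsilon$, and that paper closes by asking for efficient methods with ratio $1+\varepsilon$. Such methods are now known. Our question is how much further their number of features can be reduced.

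The framework does not ask $\mathbf C$ to preserve distances, or even costs. Indeed, one could compute an optimal partition and give each point a single feature, the number of its cluster. The only $k$-partition of these numbers with zero cost is the optimal partition of $\mathbf A$. A general lower bound must therefore use the running time of the method, and it needs a complexity assumption.

| Reference | Method | Dimensions | Guarantee |
|---|---|---|---|
| [3] | Sampling | $O(k\log(k)/\varepsilon^2)$ | $3+\varepsilon$ |
| [3] | Random projection | $O(k/\varepsilon^2)$ | $2+\varepsilon$ |
| [3] | Approximate SVD | $k$ | $2+\varepsilon$ |
| [4] | SVD | $\lceil k/\varepsilon\rceil$ | $1+\varepsilon$ |
| [10] | Random projection | $O(\log(k/\varepsilon)/\varepsilon^2)$ | $1+\varepsilon$ |
| [8] | Any map | $\Omega(\log(k)/\varepsilon^2)$ | All costs within $1\pm\varepsilon$ |
| Theorem 11 | Any polynomial-time map | $\Omega(\log(k)/\varepsilon^2)$ | $1+\varepsilon$, with a $(1+\varepsilon/3)$-approximate solver |
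| Theorem 11 | Any polynomial-time map | $\Omega(1/\varepsilon^2)$ | $1+\varepsilon$, with an exact solver |

*Table 1: Upper and lower bounds. The lower bounds are stated for $k^{-1/2+\delta}\le\varepsilon\le k^{-\delta}$. The last two assume $\mathrm{NP}\neq\mathrm{RP}$ and hold for infinitely many $k$.*

### 1.1 Prior Work

Cohen, Elder, Musco, Musco and Persu [4] obtained ratio $1+\varepsilon$ for sampling, random projections and the SVD. The dimension for random projections was then lowered by Becchetti et al. [2] and by Makarychev, Makarychev and Razenshteyn [10]. The latter show that, with constant probability, $O(\log(k/\varepsilon)/\varepsilon^2)$ dimensions preserve the cost of every partition within $1\pm\varepsilon$. Random projections ignore the data, whereas the SVD uses the data and has a better dependence on $\varepsilon$. One might thus hope for an efficient method with, say, $O(\log(k)/\varepsilon)$ features.

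The closest lower bound is the theorem of Larsen and Nelson [8] that the Johnson–Lindenstrauss lemma is optimal; see also Alon and Klartag [1]. A $k$-partition of $k+1$ points merges one pair. Hence their theorem applies to any map that preserves the cost of *every* partition. The one-feature example shows that it does not extend to the framework of [3]. We know of no earlier bound of order $1/\varepsilon^2$ for general efficient methods in that framework.

We borrow several ideas. Storing a table in inner products with sparse vectors is the encoding of [8], and Lemma 5 is the rounding argument of [1]. The core points in Section 4 follow Karp's reduction from satisfiability to clique [6]. The principle that a little information about an encoded NP witness reveals the whole witness appears in [7, 12].

### 1.2 Summary of our Contributions

Theorem 11 considers methods for which, with constant probability, every $(1+\eta)$-approximate partition of $\mathbf C$ is a $(1+\varepsilon)$-approximate partition of $\mathbf A$. Let $0\le\eta\le\varepsilon$ and $k^{-1/2+\delta}\le\varepsilon\le k^{-\delta}$. Unless $\mathrm{NP}=\mathrm{RP}$, every such polynomial-time method needs

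$$r=\Omega\left(\frac{\log k}{\varepsilon^2\,\min\{\log k,\ \log(2\varepsilon/\eta)\}}\right)$$

features for infinitely many $k$. The hidden constant depends only on $\delta$ and the success probability.

The case $\eta=\Theta(\varepsilon)$ covers methods that, like those of [3], can be combined with any approximation algorithm. In this case the bound matches [10]. The case $\eta=0$ is the definition given in the introduction of [3], and there the bound is within a factor $O(\log k)$ of [10]. Under the same complexity assumption, Corollary 12 rules out every general bound $O(k^a/\varepsilon^b)$ with $2a+b<2$.

Our hard instances have $m=k+o(k)$ points. We prove nothing for constant $\varepsilon$, and in particular nothing for the ratios $2+\varepsilon$ and $3+\varepsilon$.

## 2 Inner Product Formulation and our Approach

### 2.1 Inner Product Formulation of $k$-means

For a symmetric function $w$ on pairs of distinct points, define the *gain* of a $k$-partition by

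$$\Gamma_w(\mathcal S)=\sum_{K\in\mathcal S}\frac{2}{|K|}\sum_{\{x,y\}\subseteq K}w(x,y).$$

Since $\sum_K(|K|-1)=m-k$,

$$|\Gamma_w(\mathcal S)|\le (m-k)\max|w|.\tag{1}$$

A cluster $K$ costs $\sum_{x\in K}\|\mathbf p_x\|_2^2-\|\sum_{x\in K}\mathbf p_x\|_2^2/|K|$. So if all points have squared norm $N$, and $G(x,y)=\langle\mathbf p_x,\mathbf p_y\rangle$, then

$$\mathcal F(\mathbf A,\mathcal S)=(m-k)N-\Gamma_G(\mathcal S).\tag{2}$$

**Definition 1 (Accurate reduction).** A matrix $\mathbf C\in\mathbb R^{m\times r}$ is *$(\varepsilon,\eta)$-accurate* for $(\mathbf A,k)$ if, for every $k$-partition $\mathcal S$,

$$\mathcal F(\mathbf C,\mathcal S)\le(1+\eta)\mathcal F_{\rm opt}(\mathbf C)\quad\Longrightarrow\quad\mathcal F(\mathbf A,\mathcal S)\le(1+\varepsilon)\mathcal F_{\rm opt}(\mathbf A).$$

A *polynomial-time method* is a randomized algorithm that receives an integer matrix $\mathbf A$ and a number $k\le m$, and outputs a rational matrix $\mathbf C$ in time polynomial in the input length. In our range $1/\varepsilon\le k$, so the time may also be polynomial in $1/\varepsilon$.

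### 2.2 Our Approach

We build a point set from a Boolean circuit and a large random table. The satisfying assignment of the circuit determines an address in the table. Every near-optimal partition must solve the circuit and then display most of the entries at that address (Section 4).

An accurate $\mathbf C$ must therefore retain those entries. For any given address, we can test efficiently whether $\mathbf C$ retains its entries. A counting argument shows that a matrix with few columns passes this test at only a small fraction of the addresses (Section 5).

A method with few features thus yields a short list that contains the hidden address. This is enough information to find the satisfying assignment (Section 6). At no stage do we solve $k$-means on $\mathbf C$.

## 3 Preliminaries

**Basic Notation.** We write $[N]=\{1,\dots,N\}$. The symbol $\log$ denotes the logarithm to base two.

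**Finding Satisfying Assignments.** Circuits have fan-in at most two, and their size counts inputs and gates. We use the theorem of Valiant and Vazirani.

**Lemma 2 ([13]).** *Suppose that a randomized polynomial-time algorithm, given any circuit with exactly one satisfying assignment, finds that assignment with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

The next lemma is a standard form of the Goldreich–Levin theorem [5].

**Lemma 3.** *Let $\mathbf b\in\mathbb F_2^{\nu}$ and $T=2^t\ge2$. Suppose that a randomized oracle, given a uniformly random $\mathbf H\in\mathbb F_2^{t\times\nu}$, returns $\mathbf H\mathbf b$ with probability at least $2/T$. Then, in time $\mathrm{poly}(\nu,T)$ with access to the oracle, one can compute a list that contains $\mathbf b$ with probability at least $1/2$.*

*Proof.* See Appendix. ∎

**Counting Low-dimensional Configurations.** The first bound goes back to Warren [14].

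**Lemma 4 (see [11, Theorem 6.2.1]).** *For $N\ge d\ge2$, any $N$ real polynomials of degree at most two in $d$ variables attain at most $(100N/d)^d$ sign vectors in $\{-,0,+\}^N$.*

The second bound is sharper when inner products are needed only approximately.

**Lemma 5 (after [1]).** *Let $k\ge2$, $0<\zeta\le1$ and $1\le r\le\zeta^{-2}\ln k$. There is a set $\mathcal N\subset\mathbb R^r$ with*

$$\log|\mathcal N|=O\left(r\log\left(2+\frac{\log k}{\zeta^2r}\right)\right)$$

*such that, for any unit vectors $\mathbf u_1,\dots,\mathbf u_k\in\mathbb R^r$, there are $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_k\in\mathcal N$ with $|\langle\tilde{\mathbf u}_x,\tilde{\mathbf u}_y\rangle-\langle\mathbf u_x,\mathbf u_y\rangle|\le\zeta$ for all $x\ne y$.*

*Proof.* See Appendix. ∎

## 4 A Point Set with a Hidden Address

### 4.1 The Points and the Intended Partitions

**Parameters.** Fix $0<\delta<1/4$, and put $\kappa=\lceil60/\delta\rceil$ and $L=2\kappa$. Let $\Phi$ be a circuit of size $s$ with $\nu$ inputs and exactly one satisfying assignment $\mathbf b^*$. Throughout, $s$ is sufficiently large in terms of the fixed constants.

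Let $R$ be the power of two in $[s^2,2s^2)$. Set $k=R^\kappa$, and let $k^{-1/2+\delta}\le\varepsilon\le k^{-\delta}$. Let $M$ be the largest power of two with

$$\varepsilon M\le c_2:=\frac1{12c_1L(L+3)},\tag{3}$$

where $c_1\ge1$ is the absolute constant in Eqn. (5) below. Define

$$\Delta=M^2,\qquad U=\frac{k}{2R},\qquad P=R^{55},\qquad T=U\Delta=2^t.$$

Since $k^\delta\ge R^{60}$, the range of $\varepsilon$ gives

$$M\ge R^{59},\qquad R\Delta P\le R^{56}k^{1-2\delta}\le k/4.\tag{4}$$

**Tables.** An *address* is a pair $a=(u,j)$ of integers with $0\le u<U$ and $0\le j<\Delta$. We identify addresses with vectors in $\mathbb F_2^t$ through their binary expansions. Let $a_1,\dots,a_\kappa$ be the base-$R$ digits of $u$, and $a_{\kappa+1},\dots,a_L$ those of $j$. Given $\mathbf H\in\mathbb F_2^{t\times\nu}$, the *hidden address* is $a^*=(u^*,j^*)=\mathbf H\mathbf b^*$.

A *cell* is a pair $(a,i)$ with $i\in[R]$. A *table* $X$ assigns a value $X(a,i)\in[P]$ to each of the $TR$ cells. It is *typical* if, for all $i$ and all $u\ne u'$,

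$$\#\{j:\ X((u,j),i)=X((u',j),i)\}\le\Delta/R^{54}.$$

For a uniformly random table, this count is binomial with mean $\Delta/R^{55}$. By Chernoff's bound it exceeds the threshold with probability at most $2^{-\Delta/R^{54}}\le2^{-R}$. There are at most $k^2$ triples $(i,u,u')$, so a random table is typical with probability $1-o(1)$.

**Core points.** Extend $\Phi$ to a circuit $\Psi$ that, on input $\mathbf b$, also computes $a=\mathbf H\mathbf b$ and, on distinct wires, the bits

$$o_{\ell,\tau}=\mathbf 1\big[\tau\notin\{a_\ell+1,\dots,a_\ell+R\}\big],\qquad \ell\in[L],\ \tau\in[2R].$$

This takes $O(LR)$ gates. Indeed, $\mathbf H\mathbf b$ takes $O(st)$ gates, and $t\le L\log R$. For each $\ell$, a binary decoder with $O(R)$ gates computes all the bits $\mathbf 1[a_\ell=d]$. Running ORs then give all the bits $\mathbf 1[a_\ell\le d]$, after which each $o_{\ell,\tau}$ needs $O(1)$ gates. We may assume that every input feeds a gate.

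The *core points* are indexed by partial assignments to the wires of $\Psi$, and they come in groups.

- Each gate has a group of at most four points. These are the assignments to its input and output wires that obey the gate and do not set the output of $\Phi$ to $0$.
- Each pair $(\ell,\tau)$ has a group of two points, the assignments $o_{\ell,\tau}=0$ and $o_{\ell,\tau}=1$. We call the second the *token* $(\ell,\tau)$, and we call $\ell$ its *layer*.

Two core points *conflict* if they disagree on a wire. Distinct points of one group conflict, and two tokens never do.

Let $q_0$ be the number of groups. A conflict-free set of $q_0$ core points takes one point from each group, so it describes an evaluation of $\Psi$ with $\Phi(\mathbf b)=1$. Hence there is exactly one such set, which we call $K_0$. The tokens outside $K_0$ are exactly $(\ell,a^*_\ell+i)$ for $\ell\in[L]$ and $i\in[R]$.

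Put $q_i=L+2$ for $i\in[R]$, and $Q=q_0+q_1+\dots+q_R$. For an absolute constant $c_1$,

$$4R\le Q\le c_1LR.\tag{5}$$

**The other points.** We add

- *hubs* $h_0,h_1,\dots,h_R$;
- *records* $(i,u)$ for $i\in[R]$ and $0\le u<U$;
- *symbols* $(i,j,v)$ for $i\in[R]$, $0\le j<\Delta$ and $v\in[P]$.

Hubs and core points are called *special*. There are at most $4Q$ special points, exactly $k/2$ records, and at most $k/4$ symbols. Finally, we add filler points until the total is $m=k+Q$.

**Regular partitions.** For $a=(u,j)$, $i\in[R]$ and $v\in[P]$, define the following set of $L+3$ points:

$$K(a,i,v)=\{h_i,\ \text{record }(i,u),\ \text{symbol }(i,j,v)\}\cup\{\text{token }(\ell,a_\ell+i):\ell\in[L]\}.$$

For $\mathbf v\in[P]^R$, let $\mathcal S_{\mathbf v}$ consist of $K_0\cup\{h_0\}$, the sets $K(a^*,i,v_i)$ for $i\in[R]$, and all remaining points as singletons. These sets are disjoint and $\sum_K(|K|-1)=Q$, so $\mathcal S_{\mathbf v}$ is a $k$-partition. We call these partitions *regular*.

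**Theorem 6.** *Given $\Phi$, $\mathbf H$ and a table $X$, one can compute integer coordinates $\mathbf A$ for the $m$ points in time $\mathrm{poly}(k)$, so that the following holds when $X$ is typical. Every $k$-partition of cost at most $(1+\varepsilon)\mathcal F_{\rm opt}(\mathbf A)$ is a regular partition $\mathcal S_{\mathbf v}$ with*

$$\#\{i:\ v_i\ne X(a^*,i)\}<R/2.$$

Thus any good clustering displays most of the $R$ entries at the hidden address, although the point set is built without knowing that address. Reading $R$ entries at once makes their combined effect large enough relative to the cost of the circuit's cluster.

### 4.2 Weights that Force Regularity

The following pairs are called *forbidden*:

1. two conflicting core points;
2. $h_0$ and a record, symbol or filler;
3. $h_i$, for $i\ge1$, and any non-hub other than a token, a record $(i,\cdot)$ or a symbol $(i,\cdot,\cdot)$;
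4. a record $(i,u)$ and a token $(\ell,\tau)$ with $\ell\le\kappa$, unless $\tau-i$ is digit $\ell$ of $u$;
5. a symbol $(i,j,v)$ and a token $(\ell,\tau)$ with $\ell>\kappa$, unless $\tau-i$ is digit $\ell-\kappa$ of $j$.

No cluster of a regular partition contains a forbidden pair. We define six weight functions, each equal to zero on the pairs not listed.

| $d$ | Pairs | Value of $w_d$ | Property enforced |
|---|---|---|---|
| 1 | Two hubs | $-1$ | The hubs lie in different clusters |
| 2 | $h_i$ ($i\ge0$) and a non-hub | $(q_i+1)^2$ | $h_i$ has $q_i$ companions; all other points are singletons |
| 3 | Forbidden pairs | $-1$ | No cluster contains a forbidden pair |
| 4 | Two tokens of one layer | $-1$ | $h_i$ ($i\ge1$) has at most one token per layer |
| 5 | $h_i$ ($i\ge1$) and token $(\ell,\tau)$ | $i\tau$ | $h_i$ has the tokens $(\ell,a^*_\ell+i)$ |
| 6 | $h_i$ ($i\ge1$) and a record | $1$ | The partition is regular |

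Let $B=8Q^4$ and $w=\sum_{d=1}^6B^{7-d}w_d$. Every pair of nonzero weight contains a special point. Also $|w_d|\le Q^2$, so $|w|\le2^{19}Q^{26}$, and by Eqn. (5),

$$4Q\max|w|^2\le R^{54}.\tag{6}$$

**Lemma 7.** *All regular partitions have the same gain $\Gamma_w$. The gain of any other $k$-partition is smaller by at least $4Q^3$.*

*Proof.* Write $\Gamma_d$ for $\Gamma_{w_d}$. The weights at a symbol $(i,j,v)$ do not depend on $v$. So each $\Gamma_d$ takes a single value $\Gamma_d^*$ on regular partitions.

We show the following for each $d$. If $\mathcal S$ has properties $1,\dots,d-1$, then either it has property $d$ and $\Gamma_d(\mathcal S)=\Gamma_d^*$, or else $\Gamma_d(\mathcal S)\le\Gamma_d^*-1/Q$. Note that every cluster has at most $Q+1$ points and that $2/(Q+1)\ge1/Q$.

For $d=1$, we have $\Gamma_1^*=0$, and two hubs in one cluster contribute at most $-2/(Q+1)$.

For $d=2$, let $y_i$ be the number of non-hubs in the cluster of $h_i$. Then $\sum_iy_i\le Q$, and

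$$\Gamma_2(\mathcal S)=2\sum_{i=0}^R\frac{(q_i+1)^2y_i}{y_i+1}=2\sum_{i=0}^R\left(q_i^2+y_i-\frac{(y_i-q_i)^2}{y_i+1}\right).$$

If some $y_i\ne q_i$, this is at least $2/(Q+1)$ below $\Gamma_2^*=2\sum_iq_i^2+2Q$. Otherwise $\sum_iy_i=Q=m-k$, so all clusters without a hub are singletons.

For $d=3$, the argument is the same as for $d=1$.

Properties 1–3 force the cluster of $h_0$ to be $K_0\cup\{h_0\}$. The other hubs lie in clusters of size $L+3$. So for $d\ge4$, the difference $\Gamma_d(\mathcal S)-\Gamma_d^*$ is a multiple of $2/(L+3)\ge1/Q$, and it suffices to identify the maximizers.

For $d=4$, the clusters of $h_1,\dots,h_R$ contribute at most zero, with equality exactly under property 4.

For $d=5$, fix a layer $\ell$. The partition defines a partial matching between the indices $i\in[R]$ and the available positions $\tau\in\{a_\ell^*+1,\dots,a_\ell^*+R\}$. Completing an incomplete matching strictly increases $\sum i\tau$. By the rearrangement inequality, the unique best perfect matching is $\tau=a_\ell^*+i$.

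For $d=6$, the cluster of $h_i$ has two points besides its hub and its $L$ tokens. As it has no forbidden pair, each of the two is either the record $(i,u^*)$ or a symbol $(i,j^*,v)$. So $\Gamma_6$ is largest exactly when each such cluster holds that record and one symbol, that is, when $\mathcal S$ is regular.

Now let $\mathcal S$ be irregular, and let $d$ be the first property it lacks. By Eqn. (1), each of the six gains has absolute value at most $Q^3$. The loss in $\Gamma_w$ is therefore at least

$$\frac{B^{7-d}}{Q}-2Q^3\sum_{d'>d}B^{7-d'}\ \ge\ B^{7-d}\left(\frac1Q-\frac{4Q^3}{B}\right)\ \ge\ \frac B{2Q}=4Q^3.\qquad∎$$

### 4.3 The Coordinates

*Proof (of Theorem 6).* Order the points so that the special ones come first, and give each point $x$ its own basis vector $\mathbf e_x$. Let $\lambda=M/R^{54}$, which is a positive integer by Eqn. (4). Define

$$\mathbf g_x=\lambda\sum_{y<x,\ y\text{ special}}w(x,y)\,\mathbf e_y.$$

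For a record $x=(i,u)$, define

$$\mathbf t_x=\sum_{j=0}^{\Delta-1}\mathbf e_{(i,\,j,\,X((u,j),i))},$$

and put $\mathbf t_x=\mathbf 0$ for all other points.

Eqn. (6) gives $\|\mathbf g_x\|_2^2\le\lambda^2R^{54}=M\lambda\le M^2$. Also $\|\mathbf t_x\|_2^2\le\Delta=M^2$. The vectors $\mathbf e_x$, $\mathbf g_x$ and $\mathbf t_x$ have disjoint supports. Let $\mathbf p_x$ be $M\mathbf e_x+\mathbf g_x+\mathbf t_x$, padded with ones in coordinates used by no other point until $\|\mathbf p_x\|_2^2=3M^2$. These vectors are the rows of $\mathbf A$.

For $x\ne y$, expanding the inner product gives

$$G(x,y)=M\lambda\,w(x,y)+\langle\mathbf g_x,\mathbf g_y\rangle+E(x,y),\tag{7}$$

where $E(x,y)=\langle\mathbf t_x,\mathbf t_y\rangle+M\langle\mathbf t_x,\mathbf e_y\rangle+M\langle\mathbf e_x,\mathbf t_y\rangle$. For two records, typicality gives $0\le E\le\Delta/R^{54}=M\lambda$. For a record and a symbol, $E\in\{0,M\}$. For all other pairs, $E=0$. Hence $|G-M\lambda w|\le2M\lambda$.

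By Eqns. (1) and (2) and Lemma 7, an irregular partition costs more than any regular one by at least

$$M\lambda(4Q^3-4Q)\ge MR.$$

Next we compare regular partitions. When a symbol $(i,j^*,v)$ is exchanged for $(i,j^*,v')$, the first two terms of Eqn. (7) are unchanged. Within its cluster, only the value of $E$ on the pair with the record $(i,u^*)$ can change. So for some $F_0$ independent of $\mathbf v$,

$$\mathcal F(\mathbf A,\mathcal S_{\mathbf v})=F_0+\frac{2M}{L+3}\,\#\{i:\ v_i\ne X(a^*,i)\}.$$

It follows that a partition violating the conclusion of the theorem costs at least $\mathcal F_{\rm opt}(\mathbf A)+MR/(L+3)$. On the other hand, Eqns. (1) and (2) give $\mathcal F_{\rm opt}(\mathbf A)\le6M^2Q$. By Eqns. (3) and (5),

$$\varepsilon\,\mathcal F_{\rm opt}(\mathbf A)\le6c_1c_2LMR=\frac{MR}{2(L+3)}.$$

Such a partition is therefore not $(1+\varepsilon)$-approximate. ∎

## 5 What the Reduced Points Can Store

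Fix $\Phi$, $\mathbf H$ and $0\le\eta\le\varepsilon$. For $\mathbf C\in\mathbb R^{m\times r}$, let $f_{\mathbf C}(a,i,v)$ be the cost of the single cluster $K(a,i,v)$ on the rows of $\mathbf C$.

**Definition 8.** The matrix $\mathbf C$ *stores* the value $v$ in the cell $(a,i)$ if

$$f_{\mathbf C}(a,i,v')>(1+\eta)f_{\mathbf C}(a,i,v)\qquad\text{for all }v'\ne v.$$

Each cell stores at most one value. For rational $\mathbf C$ and $\eta$, all stored values can be computed in polynomial time, without knowing $\mathbf b^*$.

The first lemma shows that an accurate matrix stores most entries at the hidden address.

**Lemma 9.** *Let $X$ be typical, let $\mathbf A$ be the matrix of Theorem 6, and let $\mathbf C$ be $(\varepsilon,\eta)$-accurate for $(\mathbf A,k)$. Then $\mathbf C$ stores $X(a^*,i)$ in the cell $(a^*,i)$ for more than $R/2$ values of $i$.*

*Proof.* By accuracy and Theorem 6, an optimal partition for $\mathbf C$ is a regular partition $\mathcal S_{\mathbf v}$. Its cost on $\mathbf C$ is the cost of $K_0\cup\{h_0\}$ plus $\sum_if_{\mathbf C}(a^*,i,v_i)$.

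Let $I$ be the set of $i$ for which $\mathbf C$ does not store $X(a^*,i)$ in $(a^*,i)$. If $i\in I$ and $v_i=X(a^*,i)$, there is a value $v_i'\ne v_i$ with $f_{\mathbf C}(a^*,i,v_i')\le(1+\eta)f_{\mathbf C}(a^*,i,v_i)$. For all other $i$, put $v_i'=v_i$.

Then $\mathcal F(\mathbf C,\mathcal S_{\mathbf v'})\le(1+\eta)\mathcal F_{\rm opt}(\mathbf C)$, and $v_i'\ne X(a^*,i)$ for every $i\in I$. Accuracy and Theorem 6 now give $|I|<R/2$. ∎

The second lemma limits how much any matrix with $r$ columns can store. Call a family $\mathcal Y$ of tables a *cover* if, for every $\mathbf C\in\mathbb R^{m\times r}$, some $Y\in\mathcal Y$ agrees with all the values stored by $\mathbf C$. This notion does not involve $X$.

**Lemma 10.** *Let $1\le r\le k$.*

1. *There is a cover with $\log|\mathcal Y|=O(kr\log k)$.*
2. *If $\eta>0$ and $r\le\eta^{-2}\ln k$, there is a cover with*
$$\log|\mathcal Y|=O\left(k\log k+kr\log\left(2+\frac{\log k}{\eta^2r}\right)\right).$$

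*The hidden constants depend only on $\delta$.*

*Proof.* **Statement 1.** The differences $f_{\mathbf C}(a,i,v)-f_{\mathbf C}(a,i,v')$ are at most $TRP^2\le k^4$ quadratic polynomials in the $mr\le2kr$ entries of $\mathbf C$. By Lemma 4 they have at most $(100k^4)^{2kr}$ sign vectors. A sign vector determines the table whose entry in each cell is the least minimizer of $f_{\mathbf C}(a,i,\cdot)$. A stored value is the unique minimizer, so these tables form a cover.

**Statement 2.** Put $z=L+3$ and $\zeta=\eta/(3z)$, and let $\mathbf c_x$ be the row of $\mathbf C$ for the point $x$. Consider the pairs $(i,x)$ in which $i\in[R]$ and $x$ is a token, a record $(i,\cdot)$ or a symbol $(i,\cdot,\cdot)$. There are at most $2LR^2+k/2+k/4\le k$ such pairs. For each of them, write

$$\mathbf c_x-\mathbf c_{h_i}=\rho_{i,x}\mathbf u_{i,x},\qquad\rho_{i,x}\ge0,\quad\|\mathbf u_{i,x}\|_2=1.$$

Let $x$ and $y$ range over the $z-1$ non-hubs of $K(a,i,v)$. Then

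$$f_{\mathbf C}(a,i,v)=\Big(1-\frac1z\Big)\sum_x\rho_{i,x}^2-\frac1z\sum_{x\ne y}\rho_{i,x}\rho_{i,y}\langle\mathbf u_{i,x},\mathbf u_{i,y}\rangle\ \ge\ \frac1z\sum_x\rho_{i,x}^2.\tag{8}$$

The sum over $x\neq y$ is over ordered pairs, and the inequality uses $\sum_{x\ne y}\rho_{i,x}\rho_{i,y}\le(z-2)\sum_x\rho_{i,x}^2$.

Apply Lemma 5 to the vectors $\mathbf u_{i,x}$. Let $\tilde f$ be the middle expression in Eqn. (8), with each $\mathbf u$ replaced by $\tilde{\mathbf u}$. Then

$$|\tilde f-f_{\mathbf C}|\le\zeta\sum_x\rho_{i,x}^2\le\zeta z\,f_{\mathbf C}=\frac\eta3f_{\mathbf C}.$$

Since $(1-\eta/3)(1+\eta)\ge1+\eta/3$, a value stored in $(a,i)$ is the unique minimizer of $\tilde f(a,i,\cdot)$.

There are at most $|\mathcal N|^k$ choices of the vectors $\tilde{\mathbf u}_{i,x}$. For each choice, the differences $\tilde f(a,i,v)-\tilde f(a,i,v')$ are at most $k^4$ quadratic polynomials in at most $k$ variables $\rho_{i,x}$. By Lemma 4 they have at most $(100k^4)^k$ sign vectors. The tables of least minimizers of $\tilde f$ thus form a cover of size at most $(100k^4|\mathcal N|)^k$. ∎

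## 6 The Lower Bound

Algorithm 1 uses a dimensionality reduction method to guess the hidden address.

> **Algorithm 1: Guessing the hidden address.**
>
> **Input:** A circuit $\Phi$ and a matrix $\mathbf H\in\mathbb F_2^{t\times\nu}$.
>
> **Output:** An address.
>
> 1. Draw a uniformly random table $X$, and build $\mathbf A$ by Theorem 6.
> 2. Run the method on $(\mathbf A,k)$ to obtain $\mathbf C$.
> 3. Let $\mathcal L$ be the set of addresses $a$ such that $\mathbf C$ stores $X(a,i)$ in $(a,i)$ for more than $R/2$ values of $i$.
> 4. Return a uniformly random member of $\mathcal L$, or any address if $\mathcal L$ is empty.

**Theorem 11.** *For every $0<\delta<1/4$ and $0<p\le1$ there is a $\theta>0$ with the following property. Let $\varepsilon=\varepsilon(k)$ and $\eta=\eta(k)$ be rational and computable in time $\mathrm{poly}(k)$, and suppose that for all large $k$,*

$$k^{-1/2+\delta}\le\varepsilon\le k^{-\delta},\qquad0\le\eta\le\varepsilon.$$

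*Put $\Lambda=\min\{\log k,\log(2\varepsilon/\eta)\}$, with $\Lambda=\log k$ when $\eta=0$. Suppose that, for all large $k$ and all inputs with $m\le k+k^\delta$ points, a polynomial-time method outputs a matrix with at most*

$$\frac{\theta\log k}{\Lambda\,\varepsilon^2}$$

*columns that is $(\varepsilon,\eta)$-accurate with probability at least $p$. Then $\mathrm{NP}=\mathrm{RP}$.*

Informally, an efficient method cannot tell which part of the data will decide the optimal clustering, so it must keep a constant fraction of all the parts. The constant $\theta$ does not depend on the degree of the running time.

*Proof (of Theorem 11).* Let $\Phi$ have exactly one satisfying assignment $\mathbf b^*$, and choose the parameters as in Section 4. Circuits of bounded size are solved by exhaustive search. The method applies to our instances because $Q\le k^\delta$.

Take $\theta\le1/2$, and let $r=\lfloor\theta\log k/(\Lambda\varepsilon^2)\rfloor$. Then $1\le r\le k$ for large $k$. After adding zero columns, we may assume that $\mathbf C$ has exactly $r$ columns. Fix $\mathbf H$.

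We first bound the size of a cover. If $\Lambda=\log k$, the first statement of Lemma 10 gives $\log|\mathcal Y|=O(\theta k\log k/\varepsilon^2)$. Otherwise $\varepsilon/\eta=2^{\Lambda-1}$ with $\Lambda\ge1$, and $r\le\eta^{-2}\ln k$, so the second statement applies. The function $x\mapsto x\log(2+c/x)$ is increasing for every $c>0$. Hence

$$r\log\left(2+\frac{\log k}{\eta^2r}\right)\le\frac{\theta\log k}{\Lambda\varepsilon^2}\log\left(2+\frac{\Lambda4^{\Lambda-1}}{\theta}\right)\le\theta\log(8/\theta)\,\frac{\log k}{\varepsilon^2}.$$

The last step uses $2+\Lambda4^{\Lambda-1}/\theta\le(8/\theta)^\Lambda$.

The maximality of $M$ in Eqn. (3) gives $\varepsilon^{-2}\le4\Delta/c_2^2$. So in both cases there is a cover with

$$\log|\mathcal Y|\le c_3\left(\frac1\Delta+\theta\log(8/\theta)\right)k\Delta\log k,$$

where $c_3$ depends only on $\delta$. By comparison, a table holds $TR\log P=\frac{55}{2\kappa}k\Delta\log k$ bits. Since $\Delta\to\infty$, we can fix $\theta=\theta(\delta,p)$ so that, for large $k$,

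$$\log|\mathcal Y|\le\frac p{16}\,TR\log P.\tag{9}$$

We next show that $\mathcal L$ is short. A fixed table agrees with the random table $X$ in at least $pTR/8$ cells with probability at most $2^{TR}P^{-pTR/8}$. By Eqn. (9), the probability that this happens for some $Y\in\mathcal Y$ is at most

$$\big(2P^{-p/16}\big)^{TR}=o(1).$$

Outside this event, *every* matrix with $r$ columns stores the entry of $X$ in fewer than $pTR/8$ cells. Each member of $\mathcal L$ accounts for more than $R/2$ such cells, so $|\mathcal L|\le pT/4$.

With probability $1-o(1)$ the table is typical. For every table, $\mathbf C$ is accurate with probability at least $p$. When both events occur, Lemma 9 gives $a^*\in\mathcal L$. So Algorithm 1 returns $a^*=\mathbf H\mathbf b^*$ with probability at least

$$(p-o(1))\cdot\frac4{pT}\ \ge\ \frac2T.$$

This holds for every $\mathbf H$. Both $T$ and the running time of Algorithm 1 are polynomial in $k=R^\kappa$, and hence in $s$. We apply Lemma 3 with Algorithm 1 as the oracle, and evaluate $\Phi$ on each candidate in the resulting list. This finds $\mathbf b^*$ in polynomial time with probability at least $1/2$. Lemma 2 gives $\mathrm{NP}=\mathrm{RP}$. ∎

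We now restate the result in the terms used in [3].

**Corollary 12.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider polynomial-time methods with constant success probability. In the first two statements, fix a rational $0<\alpha<1/2$ and let $\varepsilon=1/\lceil k^\alpha\rceil$.*

1. *Suppose that, for all $\gamma\ge1$, every $\gamma$-approximate partition of $\mathbf C$ must be $(1+\varepsilon)\gamma$-approximate for $\mathbf A$. Then $O(\log(k)/\varepsilon^2)$ features suffice, and every method uses $\Omega(\log(k)/\varepsilon^2)$ features for infinitely many $k$.*
2. *Suppose that only the optimal partitions of $\mathbf C$ must be $(1+\varepsilon)$-approximate for $\mathbf A$. Then every method uses $\Omega(1/\varepsilon^2)$ features for infinitely many $k$.*
3. *If $a,b\ge0$ and $2a+b<2$, then no method with running time polynomial in the input length and $1/\varepsilon$ meets the requirement of Statement 2 for all $k$ and $\varepsilon$ with $O(k^a/\varepsilon^b)$ features.*

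*Proof.* Choose $0<\delta<\min\{\alpha,1/2-\alpha\}$. The upper bound in Statement 1 is from [10], since $\log(k/\varepsilon)=O(\log k)$. For the lower bound, taking $\gamma=1+\varepsilon$ shows that a successful output is $(3\varepsilon,\varepsilon)$-accurate. Theorem 11 then applies with $\Lambda=\log6$.

Statement 2 is Theorem 11 with $\eta=0$.

For Statement 3, choose $\alpha$ so close to $1/2$ that $a+b\alpha<2\alpha$. Then $k^a/\varepsilon^b=o(1/\varepsilon^2)$, which contradicts Statement 2. ∎

## 7 Conclusions

The framework of [3] allows a method to inspect the data and to discard everything except a good clustering. For $k^{-1/2+\delta}\le\varepsilon\le k^{-\delta}$, and unless $\mathrm{NP}=\mathrm{RP}$, this freedom saves an efficient method at most a constant factor over random projections in the worst case, provided the method must work with approximate solvers. With an exact solver it saves at most a factor $O(\log k)$.

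Two questions remain. The first is whether the factor $\log k$ is necessary for exact solvers. The second concerns constant $\varepsilon$. Our construction enforces its constraints with a relative gap that is inverse polynomial in the circuit size, so it does not reach that case.

## Appendix

### Proof of Lemma 3

We use the Goldreich–Levin theorem [5] in the following form. Suppose that a randomized oracle returns $\langle\mathbf y,\mathbf b\rangle$, for uniform $\mathbf y\in\mathbb F_2^\nu$, with probability at least $1/2+\beta$. Then in time $\mathrm{poly}(\nu,1/\beta)$ one can compute a list that contains $\mathbf b$ with probability at least $1/2$.

Given $\mathbf y$, choose a uniform nonzero $\mathbf c\in\mathbb F_2^t$, and then a uniform $\mathbf H$ subject to $\mathbf c^{\mathsf T}\mathbf H=\mathbf y^{\mathsf T}$. Obtain a guess $\hat{\mathbf a}$ for $\mathbf H\mathbf b$ from the oracle of the lemma, and return $\langle\mathbf c,\hat{\mathbf a}\rangle$.

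When $\mathbf y$ is uniform, $\mathbf H$ is uniform and independent of $\mathbf c$. Let $\pi\ge2/T$ be the probability that $\hat{\mathbf a}=\mathbf H\mathbf b$. In that case our answer is correct. Otherwise it is correct when $\mathbf c$ is orthogonal to the nonzero vector $\hat{\mathbf a}-\mathbf H\mathbf b$, which holds for $T/2-1$ of the $T-1$ choices of $\mathbf c$. The success probability is therefore

$$\pi+(1-\pi)\frac{T/2-1}{T-1}=\frac{T/2-1+\pi T/2}{T-1}\ge\frac12+\frac1{2T}.$$

The theorem applies with $\beta=1/(2T)$. ∎

### Proof of Lemma 5

Let $\omega=\zeta/(6\sqrt{\ln k})$, so that $r\omega^2\le1$. Round each coordinate of each vector to a neighboring multiple of $\omega$, independently and without bias.

Let $\mathbf u$ and $\mathbf v$ be two of the vectors, with different indices. The change in their inner product is $\sum_c(\tilde u_c\tilde v_c-u_cv_c)$. The terms are independent and have mean zero. Term $c$ lies in an interval of length $2\omega(|u_c|+|v_c|+\omega)$, and the squares of these lengths sum to at most $12\omega^2(2+r\omega^2)\le36\omega^2$.

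By Hoeffding's inequality [9], the change exceeds $\zeta$ in absolute value with probability at most

$$2\exp\left(-\frac{2\zeta^2}{36\omega^2}\right)=\frac2{k^2}.$$

There are fewer than $k^2/2$ pairs, so some rounding works for all of them.

Every rounded vector belongs to

$$\mathcal N=\{\omega\mathbf z:\ \mathbf z\in\mathbb Z^r,\ \|\mathbf z\|_1\le D\},\qquad D=\lfloor\sqrt r/\omega+r\rfloor.$$

Counting signs and absolute values gives

$$|\mathcal N|\le2^r\binom{D+r}{r}\le\left(2e\Big(2+\frac1{\omega\sqrt r}\Big)\right)^r.$$

Substituting the value of $\omega$ gives the claimed bound. ∎
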